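# A Direct Proof of Practical Output Tracking via High-Frequency Dither for Relative-Degree-One Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the output-tracking theorem of Wang, Tan and Pu. The theorem concerns unknown single-input single-output control-affine plants with relative degree one, a global normal form, and internal dynamics that satisfy a Lyapunov boundedness condition. It states that a dither-based controller achieves semiglobal practical exponential tracking of bounded Lipschitz references, for either control direction, when its effective gain is large, its amplitude is small, and its frequency is then chosen high enough. The original proof transforms the closed loop by the flow of the input vector field, analyses a partially averaged system, and transfers the estimate back. The proof given here stays on the actual trajectory. One integration by parts shows that the controller state drifts in the direction that reduces the error, and a crossing argument then prevents the error from reaching the prescribed exponential envelope. No flow transformation, Taylor expansion, averaged system or averaging theorem is needed. The argument also covers every positive value of the controller gain $\lambda$ and gives an explicit, though conservative, frequency threshold.

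*Key words:* High-frequency dither, Output tracking, Unknown control direction, Extremum seeking

## 1 Introduction

A fast periodic input can produce a slow net motion in a nonlinear system. Vibrational control uses this effect for stabilisation [1], and extremum-seeking control (ESC) uses periodic probing to descend a cost whose gradient is not measured [7,13]. Since the direction of the net motion can be made independent of the sign of the input gain, dither is also suited to tracking with an unknown control direction [12].

Wang, Tan and Pu [14] recently proved a tracking theorem of this kind that requires only output measurements. They consider plants with relative degree one, a global normal form, and internal dynamics satisfying a Lyapunov boundedness condition, together with bounded Lipschitz references. Their proof, the only one of which we are aware, first removes the large oscillatory input by the flow of the input vector field. It then computes a partially averaged system from two Taylor expansions and establishes tracking for that system. Finally, it applies finite-time averaging on successive time windows and undoes the flow transformation.

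Classical averaging theorems have been avoided in several related problems. For static quadratic maps, the time-delay approach gives quantitative frequency bounds [15,16]. For static scalar maps, Karafyllis and Krstic [5] obtain non-local results without averaging theorems, while Mimmo, Marconi and Notarstefano [10] replace the Taylor expansion of the cost by a Fourier expansion. Mazenc, Malisoff and Fridman [9] use explicit changes of variables for linear time-varying plants with unknown control directions. Closest in spirit to the present argument, Rodrigues, Oliveira, Krstić and Jiang [11] work with the exact error equation for a static scalar quadratic map, using a damping coefficient that is nonnegative and has positive mean. These results do not cover the nonlinear plants of [14].

The contribution of this paper is a direct proof of [14, Theorem 1], under the same assumptions and with the same order of quantifiers. If the tracking bound failed, the error would have to cross a band of width $\delta/2$ just inside its envelope. The error has one sign during such a crossing, so a one-sided estimate for a single scalar integral is enough to exclude it. This estimate holds on intervals of any length, and no trajectory has to be approximated.

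The individual tools are known. The function $H$ and the variable $w$ of Appendix A.1, and their use in bounding the state, come from [14, Appendix B], where they are applied to the averaged system. We observe that the same cancellation holds exactly for the original closed loop. Integration by parts against a fast sinusoid is the elementary step behind averaging and Lie-bracket approximation [3,8]. Arguments on the last crossing of a boundary layer are standard in funnel control [2,4]. What is new is their combination into a proof of this theorem, and every step beyond basic facts on ordinary differential equations is proved below.

**Notation:** The Euclidean norm is written $|\cdot|$. Subscripts on $H$ and $W$ denote partial derivatives. Identities involving $\dot y_d$ hold almost everywhere. Functions written without arguments are evaluated along the solution under consideration.

## 2 Problem Setting

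The setting is that of [14]. The plant is

$$
\dot x=f(x)+g(x)u,\qquad y=h(x), \tag{1}
$$

with $x\in\mathbb R^n$ and $u,y\in\mathbb R$. The maps $f,g\in C^2$ and $h\in C^3$ are not known to the controller.

**Assumption 1.** $L_gh(x)\neq0$ for every $x\in\mathbb R^n$. △

**Assumption 2.** There is a diffeomorphism $\Theta=(\vartheta,h)$ of $\mathbb R^n$ onto $\mathbb R^n$ with $\frac{\partial\vartheta}{\partial x}g=0$. In the coordinates $(\eta,y)=\Theta(x)$, the plant therefore has the Byrnes–Isidori form [6, Chapter 13]

$$
\dot\eta=q(\eta,y),\qquad \dot y=\ell(\eta,y)+b(\eta,y)u. \tag{2}
$$

In addition,

$$
W_\eta(\eta)\,q(\eta,y)\le-\alpha(W(\eta))+\sigma(|y|)+c_0\quad\text{for all }(\eta,y), \tag{3}
$$

where $W$ is $C^1$, positive definite and radially unbounded, $\alpha\in\mathcal K_\infty$, $\sigma\ge0$ is continuous and nondecreasing, and $c_0\ge0$. △

**Remark 1.** The functions $q$ and $\ell$ are continuous. The gain $b=L_gh\circ\Theta^{-1}$ is $C^1$ and never vanishes, so it has a constant but unknown sign. If $n=1$, then $\eta$ is absent and all terms involving it are omitted.

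**Assumption 3.** The reference $y_d:[0,\infty)\to\mathbb R$ is absolutely continuous, with $|y_d|\le R$ and, almost everywhere, $|\dot y_d|\le D$. △

**Control objective.** Let $e=y-y_d$. Given a ball of initial states, a rate $\rho>0$ and a tolerance $\delta>0$, the closed-loop state should stay bounded and the error should obey

$$
|e(t)|\le\exp(-\rho(t-t_0))\,|e(t_0)|+\delta\qquad\text{for all }t\ge t_0. \tag{4}
$$

## 3 Main Result

We first recall the controller and derive the identity on which the proof rests. The tracking theorem is stated afterwards.

### 3.1 Controller Design

The controller of [14] uses the measured cost $e^2$ and is given by

$$
\dot{\hat v}=-Ke^2\sin(\omega t),\qquad v=\hat v+a\sin(\omega t),\qquad u=\dot v+\lambda v, \tag{5}
$$

where $K,a,\omega,\lambda>0$. Its effective gain is $\kappa=Ka/2$. The right-hand side of the closed loop (1), (5) is continuous in $t$ and locally Lipschitz in $(x,\hat v)$. Each initial condition thus has a unique maximal solution, which exists for all $t\ge t_0$ if it is bounded.

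By (2) and (5), the error satisfies

$$
\dot e=a\omega\,b\cos(\omega t)+d,\qquad d:=\ell+b\bigl(\lambda v-Ke^2\sin(\omega t)\bigr)-\dot y_d. \tag{6}
$$

The product rule and (6) now give

$$
\begin{aligned}
\frac{d}{dt}\Bigl[\hat v-\frac K\omega e^2\cos(\omega t)\Bigr]
&=-\frac{2K}{\omega}\,e\,\dot e\cos(\omega t)\\
&=-4\kappa\,b\,e\cos^2(\omega t)-\frac{2K}{\omega}\,e\,d\cos(\omega t).
\end{aligned} \tag{7}
$$

This exact identity is the integration by parts mentioned in the Introduction. Its leading term is $-be$ times a nonnegative weight, which is the direction in which $v$ must move to reduce $|e|$, whatever the sign of $b$.

### 3.2 Tracking Guarantee

For $\lambda=1$, the following statement is [14, Theorem 1].

**Theorem 1.** *Let Assumptions 1–3 hold, and fix $\lambda,\Delta,\rho,\delta>0$. There are $\kappa^*,a^*>0$ with the following property. To each $\kappa\ge\kappa^*$ and $a\in(0,a^*]$ there corresponds $\omega^*>0$ such that, for $K=2\kappa/a$, all $\omega\ge\omega^*$ and all $t_0\ge0$, every maximal solution of (1), (5) with*

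$$
|(x(t_0),\hat v(t_0))|\le\Delta \tag{8}
$$

*exists on $[t_0,\infty)$, is bounded, and satisfies (4).* □

**Proof:** See Appendix A.

**Remark 2.** Admissible thresholds are given in (A.7). For $0<\delta\le1$, the constants in Appendix A.2 can be chosen independently of $\delta$. Then $\kappa^*$ is of order $\delta^{-1}$ and $a^*$ is of order $\delta$, and at these values $\omega^*=O(\delta^{-4})$. These conditions are sufficient, and no optimality is claimed.

**Remark 3.** Since nothing is expanded in powers of $a$, the proof needs less smoothness than Section 2 assumes. It applies unchanged when $f$ is locally Lipschitz, $g\in C^1$, $h\in C^2$, and $\Theta$ is a $C^1$ diffeomorphism.

## 4 Illustrative Example

We evaluate the thresholds for the unstable plant $\dot y=y+bu$, where $b\in\{-1,1\}$ is unknown. Let $y_d(t)=\sin t$, $\lambda=\Delta=\rho=1$ and $0<\delta\le1$.

In the notation of Appendix A, $H=by$ and $B=2by$. The choice $E=3$ gives $\mathcal P=[-4,4]$, $m=M=1$, $V=18$ and $L=26$. Hence (4) holds for both signs of $b$ and all initial states satisfying (8), provided that

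$$
\kappa\ge\frac{52}{\delta},\qquad 0<a\le\frac\delta8,\qquad
\omega\ge\max\Bigl\{\frac{144K}{\delta}+8\kappa,\ \frac{3K(23+9K)}{13}\Bigr\}.
$$

The frequency bound is a worst-case estimate. For $\delta=1$, $\kappa=52$ and $a=1/8$, it is already about $1.4\times10^6$, so it should not be read as a tuning recommendation.

## 5 Conclusion

Under Assumptions 1–3, the tracking theorem of Wang, Tan and Pu follows from two exact identities along the closed-loop trajectory. The first, (A.1), bounds the state independently of the tuning and relates changes of the output to changes of $v$. The second, (7), shows that $v$ drifts so as to reduce the error. The argument uses the sign of a scalar error and relative degree one, and it does not address vector outputs or higher relative degree.

## Appendix A. Proof of Theorem 1

We use two lemmas. The first bounds the state for as long as the error is bounded, and the second estimates the change in $v$ while the error stays away from zero.

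### A.1 Coordinate Transformation

Following [14, Appendix B], let

$$
H(\eta,y)=\int_0^y\frac{dp}{b(\eta,p)}.
$$

By Remark 1, $H$ is $C^1$ and $H_y=1/b$. Since $u=\dot v+\lambda v$, equation (2) gives

$$
\frac{d}{dt}H(\eta,y)=\dot v+\lambda v+\frac{\ell}{b}+H_\eta q. \tag{A.1}
$$

Thus $w=v-H(\eta,y)$ satisfies an equation in which $K$, $a$ and $\omega$ do not appear:

$$
\dot w=-\lambda w-B(\eta,y),\qquad B:=\lambda H+\frac\ell b+H_\eta q. \tag{A.2}
$$

### A.2 Choice of Constants

Choose $E$ and then $c$ so that

$$
E\ge R+\max_{|x|\le\Delta}|h(x)|+\delta,\qquad
c\ge\max_{|x|\le\Delta}W(\vartheta(x)),\qquad
\alpha(c)>\sigma(R+E)+c_0.
$$

In particular, (8) implies $|e(t_0)|\le E-\delta$. The set

$$
\mathcal P=\{(\eta,y):W(\eta)\le c,\ |y|\le R+E\}
$$

is compact. Write $\|F\|=\max_{\mathcal P}|F|$, and put

$$
\begin{aligned}
m&=\min_{\mathcal P}|b|>0, & V&=\Delta+1+2\|H\|+\|B\|/\lambda,\\
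M&=\|b\|, & L&=\lambda V+\frac{\|\ell\|+D+\rho E}{m}+2\|H_\eta\|\,\|q\|.
\end{aligned} \tag{A.3}
$$

None of these constants depends on $K$, $a$, $\omega$, $t_0$ or the initial state.

### A.3 Stability Guarantees

Both lemmas concern a solution of (1), (5) on an interval $[t_0,t_2]$, with $0<a\le1$ and with initial state satisfying (8).

**Lemma 1 (State bounds).** *If $|e|\le E$ on $[t_0,t_2]$, then on that interval*

$$
(\eta,y)\in\mathcal P,\qquad |v|\le V. \tag{A.4}
$$

**Proof:** See Appendix B.

**Lemma 2 (Drift of $v$).** *Suppose that $|e|\le E$ on $[t_0,t_2]$ and that $|e|\ge\delta/2$ on a subinterval $[t_1,t_2]$ of length $T$. Let $s\in\{-1,1\}$ be the sign of $be$, which is constant on this subinterval. Then*

$$
s\,[v(t_2)-v(t_1)]\le2a-\kappa m\delta\,T+\frac{C_1+C_2T}{\omega}, \tag{A.5}
$$

*where*

$$
C_1=2KE^2+\kappa m\delta,\qquad C_2=2KE\bigl(\|\ell\|+M(\lambda V+KE^2)+D\bigr). \tag{A.6}
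$$

**Proof:** See Appendix C.

**Proof of Theorem 1:** Set

$$
\kappa^*=\frac{2L}{m\delta},\qquad
a^*=\min\Bigl\{1,\frac{\delta}{8M}\Bigr\},\qquad
\omega^*=\max\Bigl\{\frac{8MC_1}{\delta},\frac{C_2}{L}\Bigr\}. \tag{A.7}
$$

Only $\omega^*$ depends on $\kappa$ and $a$. Let $\kappa\ge\kappa^*$, $0<a\le a^*$ and $\omega\ge\omega^*$, and take a maximal solution satisfying (8). The function

$$
r(t)=\exp(-\rho(t-t_0))\,|e(t_0)|
$$

satisfies $0\le r\le E-\delta$ and $|\dot r|\le\rho E$. We claim that $|e|-r<\delta$ for as long as the solution exists.

Suppose not. The continuous function $|e|-r$ vanishes at $t_0$. Let $t_2$ be the first time at which it equals $\delta$, and let $t_1$ be the last time before $t_2$ at which it equals $\delta/2$. Then $|e|\le E$ on $[t_0,t_2]$ and $|e|\ge\delta/2$ on $[t_1,t_2]$, so both lemmas apply.

On $[t_1,t_2]$ the error has a constant sign $\epsilon$, and $s=\epsilon\operatorname{sgn}b$. On this interval define

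$$
\bar y=y_d+\epsilon\Bigl(r+\frac\delta2\Bigr),\qquad
z=s\,[H(\eta,y)-H(\eta,\bar y)]=\epsilon\int_{\bar y}^{y}\frac{dp}{|b(\eta,p)|}.
$$

Since $|\bar y|\le R+E$, the segment from $(\eta,\bar y)$ to $(\eta,y)$ lies in $\mathcal P$. Moreover, $\epsilon(y-\bar y)=|e|-r-\delta/2$ equals $0$ at $t_1$ and $\delta/2$ at $t_2$. Therefore

$$
z(t_1)=0,\qquad z(t_2)\ge\frac{\delta}{2M}. \tag{A.8}
$$

The function $\bar y$ is Lipschitz with $|\dot{\bar y}|\le D+\rho E$, so $z$ is absolutely continuous. By (A.1), (A.3) and (A.4),

$$
\dot z=s\Bigl[\dot v+\lambda v+\frac\ell b+\bigl(H_\eta(\eta,y)-H_\eta(\eta,\bar y)\bigr)q-\frac{\dot{\bar y}}{b(\eta,\bar y)}\Bigr]\le s\dot v+L.
$$

Integrating over $[t_1,t_2]$ and using (A.8), (A.5) and (A.7), we obtain

$$
\frac{\delta}{2M}\le2a+\frac{C_1}{\omega}+\Bigl(L+\frac{C_2}{\omega}-\kappa m\delta\Bigr)T\le\frac{\delta}{4M}+\frac{\delta}{8M},
$$

because $L+C_2/\omega\le2L\le\kappa m\delta$. This contradiction proves the claim.

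Consequently $|e|\le r+\delta\le E$ on the whole interval of existence. By Lemma 1, $x$ stays in the compact set $\Theta^{-1}(\mathcal P)$ and $|\hat v|\le V+1$. The solution is therefore bounded, exists for all $t\ge t_0$, and satisfies (4). ∎

## Appendix B. Proof of Lemma 1

On $[t_0,t_2]$ we have $|y|\le R+E$. By (3) and the choice of $c$, the derivative of $W(\eta)$ is negative whenever $W(\eta)\ge c$. Since $W(\eta(t_0))\le c$, it follows that $W(\eta)\le c$ throughout. Hence $(\eta,y)\in\mathcal P$.

Next, $a\le1$ gives $|w(t_0)|\le\Delta+1+\|H\|$. Variation of constants in (A.2) yields $|w|\le|w(t_0)|+\|B\|/\lambda$. Thus $|v|\le|w|+\|H\|\le V$. ∎

## Appendix C. Proof of Lemma 2

By Lemma 1, the function $d$ in (6) satisfies $|d|\le\|\ell\|+M(\lambda V+KE^2)+D$, so $2K|e\,d|\le C_2$. On $[t_1,t_2]$ we also have $s\,b\,e=|b|\,|e|\ge m\delta/2$. The bracket in (7) is absolutely continuous, so multiplying (7) by $s$ and integrating gives

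$$
s\,[\hat v(t_2)-\hat v(t_1)]\le\frac{2KE^2}{\omega}-2\kappa m\delta\int_{t_1}^{t_2}\cos^2(\omega t)\,dt+\frac{C_2T}{\omega}.
$$

Here

$$
\int_{t_1}^{t_2}\cos^2(\omega t)\,dt=\frac T2+\frac{\sin(2\omega t_2)-\sin(2\omega t_1)}{4\omega}\ge\frac T2-\frac1{2\omega}.
$$

Finally, $|v-\hat v|\le a$, so replacing $\hat v$ by $v$ adds at most $2a$. This gives (A.5). ∎
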